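# Discounted Cooperative Costs of Unbounded Rank: Exact Approximation Thresholds and a Cube-Root Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular cover, submodular knapsack and submodular ratio problems are hard to approximate within roughly $\sqrt n$ when the cost is submodular. Iyer and Bilmes obtained constant factors for costs that are sums of a few concave over modular functions, and asked whether this low rank assumption can be removed. We give two answers for these three problems.

First, for any number of disjoint groups, possibly nested to a fixed depth, we determine the exact approximation threshold for every family of concave discounts. For the sensor placement cost of Iyer and Bilmes it is $1-e^{-(1-1/e)}\approx0.4685$, strictly below the $1-1/e$ available at low rank. The algorithm respects the budget exactly. The matching lower bound holds unconditionally for value oracles, and also as NP-hardness.

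Second, for arbitrary sums of concave over modular functions, with no restriction on rank or overlap, we give an $O(n^{1/3}\log^3n)$ approximation. It is a bi-criterion guarantee for cover and knapsack. This whole class of costs therefore escapes the $\sqrt n$ barrier.

## 1 Introduction

Let $V$ be a set of $n$ items. For a set function $g$ on $V$, write $g(Y\mid X)=g(X\cup Y)-g(X)$. The function is *monotone* if these gains are nonnegative, and *submodular* if the gain of a new item can only fall as $X$ grows. As objectives, such functions measure coverage or information. As costs, they describe economies of scale.

We study three problems that combine a monotone submodular cost $f$ with a monotone submodular objective $g$, both zero on $\emptyset$. The numbering is that of Iyer and Bilmes [1].

$$\text{Problem 2: }\min\{f(X)\mid g(X)\ge c\},\qquad \text{Problem 3: }\max\{g(X)\mid f(X)\le b\},$$

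$$\text{Problem 4: }\min\{f(X)/g(X)\mid g(X)>0\}.$$

A *discount* is a nondecreasing concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(x)>0$ for $x>0$. It may jump at $0$, which models a setup fee. A *sum of concave over modular functions* of rank $k$ is a function $f(X)=\sum_{i=1}^k\psi_i(w_i(X))$, with discounts $\psi_i$ and nonnegative modular $w_i$.

The algorithm of [1] takes time exponential in $k$, and that paper ends by asking what is possible without a bound on the rank. In each of its applications, the $w_i$ are supported on disjoint groups. We first treat this model and its hierarchical version, such as sensors grouped into sites and sites grouped into regions.

**Definition 1.** Take a rooted tree with leaf set $V$. Let $S_u$ be the set of leaves below a node $u$, and give each non-root node a weight $\lambda_u>0$. For a leaf $u$, put $f_u(X)=\lambda_u\mathbf 1[u\in X]$. For an internal node $u$, put

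$$\ell_u(X)=\sum_{v\text{ child of }u}f_v(X).$$

If $u$ is not the root, also put $f_u(X)=\lambda_u\psi_u(\ell_u(X))$. We call $f=\ell_{\rm root}$ a *nested cost of depth $d$ over $\Psi$* if the children of the root have height at most $d$ and all $\psi_u$ belong to a nonempty family $\Psi$ of discounts.

Depth $0$ gives modular costs. Depth $1$ gives $\sum_i\psi_i(w(X\cap S_i))$ plus a modular term, with any number of disjoint groups $S_i$.

**Exact thresholds.** The approximability of nested costs is governed by a single map:

$$T(r)=\inf_{\psi\in\Psi,\;x>0}\ \sup_{t>0}\ (1-e^{-rt})\frac{\psi(x)}{\psi(tx)},\qquad \rho_0=1,\quad\rho_{j}=T(\rho_{j-1}).\tag{1}$$

Theorems 3 and 5 show that, up to an arbitrarily small $\epsilon$, the best factors achievable in polynomial time are as follows.

- For Problem 3 with the exact budget, the factor is $1-e^{-\rho_d}$.
- For Problems 2 and 3 with the cost relaxed by a constant $\sigma\ge1$, it is $1-e^{-\sigma\rho_d}$.
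- For Problem 4 it is $1/\rho_d$.

The table gives $1-e^{-\rho_d}$ for some common discounts. The formulas are derived in Section 4.3.

| Discounts | $d=0$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|---|
| all discounts, or setup fee plus linear | 0.6321 | 0.4685 | 0.3741 | 0.3121 | $\sim2/d$ |
| $\sqrt x$ | 0.6321 | 0.4717 | 0.3994 | 0.3660 | 0.3345 |
| $\min(x,1)$ | 0.6321 | 0.6321 | 0.6321 | 0.6321 | 0.6321 |

At depth $1$, the oracle lower bound applies as soon as $k=\omega(\log n)$. This is immediately beyond the range that [1] calls low rank.

**Arbitrary overlaps.** For every sum of concave over modular functions, Theorem 9 approximates Problem 4 within $O(n^{1/3}\log^3n)$, in time polynomial in $n$ and $k$. It gives corresponding bi-criterion guarantees for Problems 2 and 3. The objective $g$ is an arbitrary monotone submodular function.

## 2 Background & Existing Algorithms

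We access $g$ and the discounts by value oracles and count arithmetic operations. We assume that every item has positive cost. Let $X^*$ be an optimal solution. A *$(\sigma,\alpha)$-approximation* returns a set $X$ such that

- $f(X)\le\sigma f(X^*)$ and $g(X)\ge\alpha c$, in Problem 2;
- $f(X)\le\sigma b$ and $g(X)\ge\alpha g(X^*)$, in Problem 3.

**General submodular costs.** The ellipsoidal approximation [4] gives a $(\tilde O(\sqrt n),1-1/e)$-approximation for Problems 2 and 3, and a factor $\tilde O(\sqrt n)$ for Problem 4. These bounds are nearly tight [2, 3]. Curvature improves them for some discounts [5], but not for all.

**Low rank costs.** The piecewise linear algorithm of [1] is a $(1+\epsilon,1-1/e)$-approximation for Problems 2 and 3. For modular costs, $1-1/e$ is achievable with the exact budget [7] and is optimal [8].

**Setup fees and trees.** A greedy algorithm whose steps are $r$-approximate attains $1-e^{-r}$ [10]. This principle has been applied to blocks of items in adaptive seeding [11], and recursive density greedy is standard on trees [12].

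The closest result to our depth $1$ algorithm is due to Cellinese et al. [13]. For bins with setup fees and linear item costs, they obtain $\frac12(1-e^{-(1-1/e)})-\epsilon\approx0.234$. Our algorithm builds on these greedy methods. It must also handle arbitrary discounts without loss, and groups that consume much of the budget.

**Coverage costs.** Problem 2 with two coverage functions is Red-Blue Set Cover. Chlamtáč, Makarychev and Vakilian [14] approximate it within $\tilde O(n^{1/3})$. Section 5 takes two ideas from their work: buy the widely shared resources, and guess a resource used by the optimum. Their next step rounds a coverage linear program. We instead iterate a peeling procedure that never examines $g$.

Under the hypergraph Dense versus Random conjecture, no factor $n^{1/4-\epsilon}$ is possible even for a coverage cost and $g(X)=|X|$ [15].

**Basic facts.** Concavity gives

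$$\min(1,t)\,\psi(x)\le\psi(tx)\le\max(1,t)\,\psi(x).\tag{2}$$

All $f_u$ and $\ell_u$ are monotone and subadditive. Hence, for nonempty $Z\subseteq S_u$, the value $\ell_u(Z)$ lies between $\max_{e\in Z}\ell_u(\{e\})$ and $n$ times that number. For $\eta>0$, the grid

$$\Lambda_u=\{(1+\eta)^i\,\ell_u(\{e\}) : e\in S_u,\ 0\le i\le\lceil\log_{1+\eta}n\rceil\}$$

therefore approximates $\ell_u(Z)$ within a factor $1+\eta$, both from above and from below.

The map $T$ is nondecreasing and satisfies $T(\theta r)\ge\theta T(r)$ for $0<\theta\le1$. For $0<r\le1$ we have $1-e^{-r}\le T(r)\le1$. The first inequality comes from $t=1$ and the second from (2). Thus $1=\rho_0\ge\rho_1\ge\dots>0$.

Finally, order the items of a set $Z$ and let $m(e)$ be the gain of $e$ over its predecessors. Extend $m$ additively. Submodularity gives

$$m(Z)=g(Z),\qquad g(Y)\ge m(Y)\quad\text{for all }Y\subseteq Z.\tag{3}$$

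## 3 Optimal Algorithms for Nested Discounts

### 3.1 Finding dense bundles

We first find, inside any subtree, a set with a good ratio of value to cost and with controlled total cost. Fix $\eta\in(0,1/2]$ and put $r_j=(1-\eta)^j\rho_j$.

**Lemma 1.** For each fixed $j$ there are a constant $\tau_j\ge1$ and a polynomial-time procedure with the following property. Its input is a non-root node $u$ of height at most $j$ and a monotone submodular $h$ with $h(\emptyset)=0$. It returns a list $\mathcal B_u(h)$ of nonempty subsets of $S_u$, called *bundles*. For every nonempty $Z\subseteq S_u$, some bundle $Y$ satisfies

$$f_u(Y)\le\tau_jf_u(Z)\qquad\text{and}\qquad\frac{h(Y)}{f_u(Y)}\ge r_j\frac{h(Z)}{f_u(Z)}.$$

*Proof.* Include all singletons of $S_u$ in the list. This settles leaves, with $\tau_0=1$, and also the case $h(Z)=0$. Now let $u$ be internal, and write $r=r_{j-1}$, $\tau=\tau_{j-1}$ and $\psi=\psi_u$.

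For each $\hat x\in\Lambda_u$, run the following greedy procedure from $Y_0=\emptyset$ and $y_0=0$. Consider all children $v$ of $u$ and all $B\in\mathcal B_v(h(\cdot\mid Y_i))$ with $f_v(B)\le\tau\hat x$. Stop if none has positive gain. Otherwise choose one maximizing $h(B\mid Y_i)/f_v(B)$, and set

$$Y_{i+1}=Y_i\cup B,\qquad y_{i+1}=y_i+f_v(B).$$

Add $Y_{i+1}$ to the list. Each step adds a new item, so there are at most $n$ steps. By subadditivity, $\ell_u(Y_i)\le y_i$.

Fix $Z$ with $h(Z)>0$. Put $x=\ell_u(Z)$ and consider a run with $x\le\hat x\le2x$. We have

$$\sum_vh(Z\cap S_v\mid Y_i)\ge h(Z)-h(Y_i),\qquad\sum_vf_v(Z)=x.$$

By induction, whenever $h(Y_i)<h(Z)$, some eligible bundle has ratio at least $r(h(Z)-h(Y_i))/x$. In particular, the last set $Y_q$ has $h(Y_q)\ge h(Z)$.

Let $\pi$ be the piecewise linear function through the points $(y_i,h(Y_i))$. It is nondecreasing, so $\pi'(y)\ge r(h(Z)-\pi(y))/x$ on every piece. Integrating gives

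$$\pi(tx)\ge(1-e^{-rt})\,h(Z)\qquad\text{for }0\le tx\le y_q.\tag{4}$$

Put $t_{\max}=\ln(2/\eta)/r$. There is a $t\in(0,t_{\max}]$ with

$$(1-e^{-rt})\,\psi(x)/\psi(tx)\ge(1-\eta)T(r)\ge r_j.\tag{5}$$

Indeed, take a $t$ that attains the supremum in (1) up to a factor $1-\eta/2$. If it exceeds $t_{\max}$, replace it by $t_{\max}$. This loses at most another factor $1-\eta/2$.

We claim that some $i\ge1$ satisfies

$$y_i\le(t+2\tau)x\qquad\text{and}\qquad\frac{h(Y_i)}{\psi(y_i)}\ge\frac{(1-e^{-rt})h(Z)}{\psi(tx)}.\tag{6}$$

If $tx\ge y_q$, take $i=q$. Otherwise write $tx=\theta y_l+(1-\theta)y_{l+1}$ with $\theta\in[0,1]$. By concavity of $\psi$,

$$\frac{\pi(tx)}{\psi(tx)}\le\frac{\theta h(Y_l)+(1-\theta)h(Y_{l+1})}{\theta\psi(y_l)+(1-\theta)\psi(y_{l+1})}.$$

The right side is at most $h(Y_i)/\psi(y_i)$ for some $i\in\{l,l+1\}$. When $l=0$, it equals this ratio for $i=1$. Now (4) and $y_{l+1}-y_l\le2\tau x$ give (6).

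Since $f_u(Y_i)\le\lambda_u\psi(y_i)$, the lemma follows from (2), (5) and (6), with $\tau_j=t_{\max}+2\tau$. ∎

### 3.2 Respecting the budget

Greedy selection of bundles works when each bundle is small compared with the budget. The next lemma reduces any solution to a constant number of individual items and a constant number of separate budgets, each spent on small pieces.

**Lemma 2.** Let $N$ and $L$ be positive integers and let $Z\subseteq V$. There is a subtree containing the root, called the *skeleton*, with at most $\sum_{i=0}^{d+1}(NL)^i$ nodes and the following properties.

1. The set $X_0$ of items in the skeleton is contained in $Z$.
2. For a skeleton node $u\notin V$, let $B_u$ be the sum of $f_v(Z)$ over its children outside the skeleton. Some of these children are designated *light*, and each light child has $0<f_v(Z)\le B_u/L$.
3. Let $Z'$ be the union of $X_0$ and the sets $Z\cap S_v$ over all light nodes $v$. Then $g(Z')\ge(1-(d+1)/N)\,g(Z)$.

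*Proof.* Process nodes starting at the root. At $u$, sort the children $v$ with $Z\cap S_v\neq\emptyset$ by decreasing $f_v(Z)$. If there are at most $NL$ of them, put them all in the skeleton.

Otherwise divide the first $NL$ into $N$ consecutive blocks of size $L$. Discard the block whose items of $Z$ have the least $m$-weight, with $m$ as in (3). Put the earlier children in the skeleton and call the later ones light. A light child costs no more than any of the $L$ discarded children, which proves property 2.

In either case, continue at the new skeleton nodes that are not items.

At $u$ we discard weight at most $m(Z\cap S_u)/N$. The processed nodes lie on at most $d+1$ levels, and those on one level have disjoint leaf sets. So the total discarded weight is at most $(d+1)g(Z)/N$, and (3) gives property 3. ∎

**Theorem 3.** Fix $\Psi$, $d$, $\sigma\ge1$ and $\epsilon>0$. For nested costs of depth $d$ over $\Psi$, there are deterministic polynomial-time algorithms that achieve

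- a $(\sigma,\ 1-e^{-\sigma\rho_d}-\epsilon)$-approximation for Problems 2 and 3, and
- a factor $1/\rho_d+\epsilon$ for Problem 4.

*Proof.* For Problem 4, subadditivity of $g$ shows that some optimal solution lies below a single child $v$ of the root. Return the best set in the lists $\mathcal B_v(g)$ and apply Lemma 1 with small $\eta$.

For Problems 2 and 3, we produce a polynomial-size list such that, for every $Z\subseteq V$, some member $X$ has

$$f(X)\le\sigma f(Z),\qquad g(X)\ge(1-e^{-\sigma\rho_d}-\epsilon)\,g(Z).$$

Selecting the best member that meets the relaxed constraint then solves either problem.

*Algorithm.* Let $N$ be a large constant, $\eta=1/N$ and $L=\lceil2\tau_dN^2\rceil$. Enumerate all skeletons of the size allowed by Lemma 2, all sets $U$ of non-item skeleton nodes, and all choices of $\hat B_u\in\Lambda_u$ for $u\in U$. There are polynomially many choices.

For each choice, start from $X=X_0$ and perform $N$ rounds. In a round, each $u\in U$ takes one turn, in which it repeats the following step.

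> Among the children $v$ of $u$ and the bundles $Y\in\mathcal B_v(g(\cdot\mid X))$ with $f_v(Y)\le\eta^2\hat B_u$, choose one maximizing $g(Y\mid X)/f_v(Y)$. Add $Y$ to $X$ and charge $f_v(Y)$ to $u$.

The turn ends when its charges reach $(\sigma\eta-\eta^2)\hat B_u$, or when no eligible bundle has positive gain. The final $X$ is added to the list.

Fix $Z$. We analyze the choice that has the skeleton of Lemma 2, $U=\{u:B_u>0\}$, and $B_u/(1+\eta)\le\hat B_u\le B_u$.

*Cost.* A turn charges at most $\sigma\eta\hat B_u$, so $u$ is charged at most $\sigma B_u$ overall. For a skeleton node $u$, let $X_u$ consist of $X_0\cap S_u$ and all bundles charged to $u$ or its descendants.

We show $f_u(X_u)\le\sigma f_u(Z)$ from the bottom up. This is clear for an item. For any other skeleton node, subadditivity and induction give

$$\ell_u(X_u)\le\sum_{v\text{ skeleton child of }u}f_v(X_v)+\sigma B_u\le\sigma\,\ell_u(Z).$$

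Inequality (2) completes the step. At the root, the display reads $f(X)\le\sigma f(Z)$.

*Value.* Let $X^-$ and $X^+$ be the sets before and after a round. Put

$$G_u=\sum_{v\text{ light child of }u}g(Z\cap S_v\mid X^+).$$

Since $X_0\subseteq X^+$, submodularity gives $\sum_{u\in U}G_u\ge g(Z')-g(X^+)$.

Suppose $G_u>0$. Throughout the turn of $u$ we have $X\subseteq X^+$, so some light child $v$ satisfies

$$g(Z\cap S_v\mid X)/f_v(Z)\ge G_u/B_u.$$

Lemma 1 supplies a bundle with ratio at least $r_dG_u/B_u$ and cost at most $\tau_dB_u/L\le\eta^2\hat B_u$. The turn therefore does not end early. It gains at least

$$(\sigma\eta-\eta^2)\hat B_u\cdot\frac{r_dG_u}{B_u}\ge\eta sG_u,\qquad\text{where }s=\sigma r_d\frac{1-\eta}{1+\eta}.$$

Summing over $u$ gives $g(X^+)-g(X^-)\ge\eta s\,(g(Z')-g(X^+))$. Equivalently,

$$g(Z')-g(X^+)\le\frac{g(Z')-g(X^-)}{1+\eta s}.$$

After $N$ rounds,

$$g(X)\ge\left(1-(1+s/N)^{-N}\right)\left(1-\tfrac{d+1}N\right)g(Z).$$

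The coefficient tends to $1-e^{-\sigma\rho_d}$ as $N\to\infty$. ∎

The rounds are a discrete form of continuous greedy [16].

## 4 Matching Hardness

### 4.1 The cost function

Fix $\eta\in(0,1/2]$. For $j=1,\dots,d$, use (1) to choose $\psi_j\in\Psi$ and $x_j>0$ such that

$$1-e^{-\rho_{j-1}t}\le(1+\eta)\,\rho_j\,\frac{\psi_j(tx_j)}{\psi_j(x_j)}\qquad\text{for all }t\ge0.\tag{7}$$

Take integers $K\le M$ and the complete $M$-ary tree of height $d+1$, so that $n=M^{d+1}$. At a leaf, put $\phi_u(X)=\mathbf 1[u\in X]$. At an internal node, put

$$t_u(X)=\frac1K\sum_{v\text{ child of }u}\phi_v(X).$$

If this node has height $j\le d$, put $\phi_u(X)=\psi_j(x_jt_u(X))/\psi_j(x_j)$.

The cost is $f=t_{\rm root}$. It is a nested cost over $\Psi$: take $f_u=x_{j+1}\phi_u/K$ at height $j$, with $x_{d+1}=1$.

A *$K$-selection* is the leaf set obtained by keeping $K$ children of the root, $K$ children of each kept node, and so on. Every $K$-selection has cost $1$.

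**Lemma 4.** Suppose nonnegative functions $g_u$ satisfy $g_u(X)=\mathbf 1[u\in X]$ at leaves, and

$$g_u(X)\le(1+\eta)\left(1-\exp\Big(-\frac1K\sum_{v\text{ child of }u}g_v(X)\Big)\right)\tag{8}$$

at internal nodes. Then $g_{\rm root}(X)\le(1+\eta)^{2d+1}(1-e^{-\rho_df(X)})$ for every $X$.

*Proof.* We show $g_u\le(1+\eta)^{2j}\rho_j\phi_u$ at each height $j\le d$. This holds at leaves.

Assume it at height $j-1$. By (8) and the inequality $1-e^{-\theta z}\le\theta(1-e^{-z})$ for $\theta\ge1$, a node of height $j$ satisfies

$$g_u\le(1+\eta)^{2j-1}(1-e^{-\rho_{j-1}t_u}).$$

For $j\le d$, apply (7). For $j=d+1$, this is the conclusion. ∎

### 4.2 The objectives

The oracle construction below is a recursive version of the symmetry arguments in [17]. The explicit construction composes a coverage instance with itself, an idea used for multilevel facility location in [18]. It needs the following form of Feige's theorem.

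**Fact** ([8], in the form given in [9]). Fix $t_0,\xi>0$. Given an integer $K$ and a family of subsets of a universe $\Omega$, each of size $|\Omega|/K$, it is NP-hard to distinguish these cases.

- Some $K$ of the sets partition $\Omega$.
- For every $q\le t_0K$, any $q$ sets cover at most a fraction $1-(1-1/K)^q+\xi$ of $\Omega$.

**Theorem 5.** Fix $\Psi$, $d$, $\sigma\ge1$ and $\epsilon>0$. For explicitly given nested costs of depth $d$ over $\Psi$, consider the task of achieving

- a $(\sigma,\ 1-e^{-\sigma\rho_d}+\epsilon)$-approximation for Problem 2 or 3, or
- a factor $1/\rho_d-\epsilon$ for Problem 4.

Each task requires $2^{\Omega(n^{1/(d+1)})}$ value queries to $g$, even for randomized algorithms with constant success probability. Each is NP-hard when $g$ is given by a polynomial-size arithmetic formula.

*Proof.* Let $\epsilon'>0$ be sufficiently small. In both parts, we contrast a set $Z$ having $f(Z)\le1$ and $g(Z)\ge1-\epsilon'$ with sets $X$ satisfying

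$$g(X)\le(1+\epsilon')(1-e^{-\rho_df(X)}).\tag{9}$$

Take $b=1$ and $c=1-\epsilon'$. If such a $Z$ exists, then any of the stated guarantees forces the output to violate (9). For Problem 4, this uses the consequence $g(X)\le(1+\epsilon')\rho_df(X)$ of (9). We choose $\eta$ small in terms of $\epsilon'$ and $d$.

We will use the fact that a product of nonnegative, nonincreasing, supermodular functions has the same three properties. This follows from

$$(PQ)(X)-(PQ)(X+e)=\big(P(X)-P(X+e)\big)Q(X)+P(X+e)\big(Q(X)-Q(X+e)\big),$$

since every factor on the right is nonnegative and nonincreasing in $X$.

*Value oracles.* Let $M=K\lceil6\ln(1/\eta)/\eta\rceil$. At each internal node $u$, choose a uniformly random set $A_u$ of $K$ children. Define a function on $[0,1]$ by

$$\chi(s)=\begin{cases}e^{-s},&s\le\eta,\\ e^{-\eta}(1+\eta-s),&s>\eta.\end{cases}$$

It is positive, decreasing and convex, and $\chi(s)\le e^{-s}$.

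Starting from indicators at the leaves, define

$$g_u=\min\{1-\eta,\ 1-\chi(s_u^+)\,e^{-s_u^-}\},\qquad s_u^+=\frac1K\sum_{v\in A_u}g_v,\quad s_u^-=\frac1K\sum_{v\notin A_u}g_v,$$

where the sums run over children of $u$. Put $g=g_{\rm root}$.

By induction, $s_u^+$ and $s_u^-$ are monotone submodular. A decreasing convex function of a monotone submodular function is supermodular. By the product fact, and because truncation preserves monotone submodularity, $g_u$ is monotone submodular.

Let $Z$ be the $K$-selection given by the sets $A_u$. Since $1-\chi(s)\ge s-\eta$, its value falls by at most $\eta$ per level. Hence $g(Z)\ge1-(d+1)\eta$.

Now define functions that do not depend on the random choices. Start from the same leaves, and put

$$g_u^0=\min\{1-\eta,\ 1-e^{-s_u}\},\qquad s_u=\frac1K\sum_vg_v^0.$$

By Lemma 4, $g^0=g^0_{\rm root}$ satisfies (9) for all $X$.

Fix $X$. Call $u$ *exposed* if $s_u(X)<\ln(1/\eta)$ and $\sum_{v\in A_u}g_v^0(X)>\eta K$. When the first condition holds, the sum has mean at most $\eta K/6$, and its terms lie in $[0,1]$. The Chernoff bound, which is valid for sampling without replacement [19], shows that $u$ is exposed with probability at most $2^{-\eta K}$.

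If no node is exposed, then $g_u(X)=g_u^0(X)$ for all $u$, by induction on height. Indeed, if $s_u\ge\ln(1/\eta)$, both values equal $1-\eta$. Otherwise $s_u^+\le\eta$ and the two formulas coincide. Therefore

$$\Pr[g(X)\ne g^0(X)]\le n2^{-\eta K}.$$

Run an algorithm against $g^0$. Its queries and its output are independent of the sets $A_u$. If it makes $q$ queries, then $g$ and $g^0$ agree on all these sets with probability at least $1-(q+1)n2^{-\eta K}$. In that event it returns the same set when run against $g$, and that set satisfies (9). Since $K=\Omega(n^{1/(d+1)})$, the query bound follows.

*NP-hardness.* Apply the Fact with $\xi=\eta^2/4$ and $t_0=\ln(1/\xi)$. Let the sets be $C_1,\dots,C_M$. We may assume $K\ge1/\xi$, because instances with bounded $K$ can be solved by enumeration. For $z\in[0,1]^M$, put

$$\Phi(z)=1-\frac1{|\Omega|}\sum_{\omega\in\Omega}\ \prod_{i:\,\omega\in C_i}(1-z_i).$$

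This is the expected covered fraction when each $C_i$ is chosen independently with probability $z_i$.

Starting from indicators at the leaves, define $g_u=\Phi(g_{v_1},\dots,g_{v_M})$, where the $v_i$ are the children of $u$. By the product fact, $g=g_{\rm root}$ is monotone submodular. Its formula has polynomial size because $d$ is fixed.

If $K$ of the sets partition $\Omega$, choosing those indices at every node gives a $K$-selection $Z$ with $g(Z)=1$.

In the other case, any $q$ sets cover a fraction at most $1-e^{-q/K}+2\xi$. For $q\le t_0K$ this follows from $e^{-q/K}-(1-1/K)^q\le1/K$. For larger $q$ the bound exceeds $1$. With $s=\frac1K\sum_iz_i$, the union bound and Jensen's inequality give

$$\Phi(z)\le\min\{s,\ 1-e^{-s}+2\xi\}\le(1+\eta)(1-e^{-s}).$$

For the last step, use $1-e^{-s}\ge s/(1+\eta)$ when $s\le\eta$, and $1-e^{-s}\ge\eta/2$ otherwise. Thus (8) holds, and Lemma 4 gives (9) for every $X$. An algorithm with one of the stated guarantees would distinguish the two cases.

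Finally, the weights in $f$ are $1/K$ times one of $d+1$ fixed real constants. Round these constants down to rationals within a factor $1+\eta$. By (2), this lowers $f$ by a factor of at most $(1+\eta)^{d+1}$, which can be absorbed into $\epsilon'$. ∎

For $d=1$ the oracle construction has rank $k=M$ and requires $2^{\Omega(k)}$ queries. Adding items of no value increases $n$ without affecting the argument. So the lower bound is superpolynomial already for $k=\omega(\log n)$.

### 4.3 Evaluating the threshold

**Setup fees.** Let $\psi(x)=1+x$ for $x>0$. The tangent to $1-e^{-rt}$ at $t=1$ is a positive multiple of $1+xt$ for some $x>0$. For this $x$, the supremum in (1) is attained at $t=1$. Hence $T(r)=1-e^{-r}$. This is the smallest possible value, so it is also the value for the family of all discounts.

**Powers.** Let $\psi(x)=x^a$ with $0<a<1$, and put $\gamma_a=\max_{t>0}(1-e^{-t})/t^a$. Then

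$$T(r)=\gamma_ar^a,\qquad\rho_d=\gamma_a^{(1-a^d)/(1-a)}.$$

The thresholds stay bounded away from zero as the depth grows. At depth $1$ the hardest exponent is $a=1/(e-1)$, for which $\gamma_a=1-1/e$.

**Truncations.** Let $\psi(x)=\min(x,1)$. The supremum in (1) is $\max(r,x)$ for $x\le1$, and $1$ for $x\ge1$. So $T(r)=r$, and these discounts cause no loss at any fixed depth.

## 5 General Sums of Concave over Modular Functions

We now allow the supports of the $w_i$ to overlap arbitrarily. A *coverage function* has the form

$$F(X)=\sum_{S\in\mathcal S}\mu_S\,\mathbf 1[S\cap X\ne\emptyset],$$

for an explicit family $\mathcal S$ of subsets of $V$ and weights $\mu_S\ge0$. Modular functions are the case where all the sets are singletons. Write $H_p=\sum_{i=1}^p1/i$.

Approximation of truncations by coverage functions is known (see [20]). We need an explicit version for all discounts.

**Lemma 6.** Let $F$ be a coverage function with $R\ge2$ sets, and let $\psi$ be a discount. In polynomial time one can construct a coverage function $\tilde F$ such that, for all $X$,

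$$\psi(F(X))\le\tilde F(X)\le4H_{2R}\,\psi(F(X)).$$

*Proof.* Take a prime $p\in[R,2R]$. Affine maps modulo $p$ give pairwise independent variables $\xi_S$, each uniform on $\{1/p,2/p,\dots,1\}$, on a sample space of size $p^2$. Put

$$\tilde F(X)=4\,\mathbb E\,\psi\Big(\max_{S:\,S\cap X\ne\emptyset}\mu_S/\xi_S\Big),$$

where an empty maximum is $0$.

For a fixed sample, the expression inside the expectation equals $\max_{e\in X}z_e$ for some $z\ge0$. This is a coverage function whose sets are the upper level sets of $z$. Hence $\tilde F$ is an explicit coverage function.

For the upper bound, replace the maximum by a sum. Then apply Jensen's inequality, $\mathbb E[1/\xi_S]=H_p$, and (2).

For the lower bound, assume $F(X)>0$. For each $S$ meeting $X$, consider the event $\xi_S\le2\mu_S/F(X)$. Its probability is at least $\min\{1,\,2\mu_S/F(X)-1/p\}$, so these probabilities sum to some $\nu\ge1$. By pairwise independence and the second moment method, at least one event occurs with probability at least $\nu^2/(\nu^2+\nu)\ge1/2$. Thus $\tilde F(X)\ge2\psi(F(X)/2)\ge\psi(F(X))$. ∎

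Applying the lemma to each term of $f$ gives a coverage function $\tilde f$ with $f\le\tilde f\le O(\log n)f$. From now on, $\mathcal S$ and $\mu$ refer to $\tilde f$.

The next procedure either finds a region in which every set of a certain size is cheap, or finds a smaller region in which the optimum is concentrated.

**Procedure Split$(W,\delta,\theta)$.**

1. Start with $P=W$. While some $e\in P$ satisfies
$$\sum_{S\ni e}\mu_S\min\Big\{1,\frac{\delta}{|S\cap P|}\Big\}>\theta,$$
remove one such item from $P$. Call the final $P$ the *core*.
2. Order $W$ by listing the core first, followed by the removed items in reverse order of removal.
3. For each $S\in\mathcal S$, cut the ordered set $S\cap W$ into consecutive *blocks* of $\delta$ items, the last possibly shorter. Return the core and all the blocks.

**Lemma 7.** Let $Y\subseteq W$ have $y\ge1$ items and satisfy $\tilde f(Y)\le C$. Run Split with $\delta=\lceil|W|/y\rceil$ and $\theta>0$.

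(a) Every subset $X$ of the core $P$ has $\tilde f(X)\le\theta(y+|X|)$.

(b) If $|Y\cap P|<y/2$, then some block contains more than $\dfrac{\theta y}{2(1+H_n)C}$ items of $Y$.

*Proof.* (a) Sum the stopping condition over $e\in P$. This gives

$$\sum_S\mu_S\min\{|S\cap P|,\delta\}\le\theta|W|.$$

So the sets with $|S\cap P|\ge\delta$ have total weight at most $\theta|W|/\delta\le\theta y$. For each $e\in P$, the stopping condition bounds the weight of the remaining sets containing $e$ by $\theta$.

(b) Let $y'$ be the largest number of items of $Y$ in one block. Just before an item $e\in S$ is removed, $|S\cap P|$ equals the position of $e$ in the ordered set $S\cap W$. Therefore the coefficient of $\mu_S$ in its removal inequality is at most $1$ if $e$ is in the first block of $S$. It is at most $1/(j-1)$ if $e$ is in block $j\ge2$.

Sum the removal inequalities over $e\in Y\setminus P$. Only sets meeting $Y$ appear, so

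$$\theta y/2<\sum_{S:\,S\cap Y\ne\emptyset}\mu_S\,y'(1+H_n)\le C\,y'(1+H_n).\qquad∎$$

**Lemma 8.** Let $Z_0$ have $K\ge1$ items and satisfy $\tilde f(Z_0)\le C$. Put

$$\theta=4(1+H_n)\,n^{1/3}C/K.$$

Given $K$ and $C$, one can list in polynomial time pairs $(P,y)$ with $y\ge1$, one of which has both of these properties:

- $y/2\le|Z_0\cap P|\le y$;
- every $X\subseteq P$ with $|X|\le y$ has $\tilde f(X)\le2\theta y$.

*Proof.* Start with $W=V$. For every $y\in\{1,\dots,|W|\}$, run Split$(W,\lceil|W|/y\rceil,\theta)$, list its core together with $y$, and recurse on every block. Stop after three levels of calls. This takes polynomial time.

Follow one branch $W_0=V,W_1,\dots$ of the recursion. At $W_j$, use $y_j=|Z_0\cap W_j|$. If the core contains at least half of these items, Lemma 7(a) finishes the proof. Otherwise let $W_{j+1}$ be the block given by Lemma 7(b). Then

$$|W_{j+1}|\le\frac{2|W_j|}{y_j},\qquad y_{j+1}>\frac{2n^{1/3}}K\,y_j.$$

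Suppose this happens three times. Since $y_0=K$,

$$y_0y_1y_2>K\cdot2n^{1/3}\cdot\frac{4n^{2/3}}K=8n.$$

It follows that $|W_3|\le8n/(y_0y_1y_2)<1$, which contradicts $y_3>0$. ∎

**Theorem 9.** Let $f$ be any sum of $k$ concave over modular functions, and let $g$ be monotone submodular. There is a factor $A=O(n^{1/3}\log^3n)$ such that, for $\epsilon\in(0,1/2]$, deterministic algorithms running in time polynomial in $n$, $k$ and $1/\epsilon$ achieve

- a factor $A$ for Problem 4, and
- an $(O(A\log(1/\epsilon)),\ 1-\epsilon)$-approximation for Problems 2 and 3.

If $g$ and $c\ge1$ are integral, Problem 2 has a polynomial-time $A(1+\ln2c)$-approximation that meets the constraint exactly.

*Proof.* *Problem 4.* Let $Z$ be optimal, and sort its weights from (3) as $m_1\ge m_2\ge\cdots$. Some $K$ has $Km_K\ge g(Z)/H_n$, since otherwise the weights would sum to less than $g(Z)$. Let $Z_0$ consist of the first $K$ items. Then $g(Y)\ge m_K|Y|$ for every $Y\subseteq Z_0$.

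Guess $K$ and a number $C\in[\tilde f(Z),2\tilde f(Z)]$. As with $\Lambda_u$, polynomially many guesses suffice. For every pair $(P,y)$ of Lemma 8, run the greedy algorithm [6] to maximize $g$ over subsets of $P$ with at most $y$ items. Return the set with the best ratio.

For the pair promised by the lemma, the greedy set $X$ satisfies

$$g(X)\ge(1-1/e)\,m_Ky/2,\qquad f(X)\le2\theta y.$$

Therefore

$$\frac{f(X)}{g(X)}=O\Big(\frac{\theta}{m_K}\Big)=O(n^{1/3}\log^2n)\,\frac{\tilde f(Z)}{g(Z)}=O(n^{1/3}\log^3n)\,\frac{f(Z)}{g(Z)}.$$

*Problem 2.* Put $h=\min(g,c)$ and start from $X_0=\emptyset$. Apply the ratio algorithm to $h(\cdot\mid X_i)$, and add its output $Y_i$ to obtain $X_{i+1}$. Each step adds a new item, so there are at most $n$ steps.

Let $D_i=c-h(X_i)$. Since $h(X^*\mid X_i)=D_i$, we have

$$f(Y_i)\le A\,f(X^*)\,\frac{D_i-D_{i+1}}{D_i}.$$

Stop once $D_i\le\epsilon c$. The last fraction is at most $1$, and the earlier ones sum to at most $\ln(1/\epsilon)$. By subadditivity, the total cost is at most $A(1+\ln(1/\epsilon))f(X^*)$. In the integral case, take $\epsilon=1/(2c)$.

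*Problem 3.* Guess $c\in[(1-\epsilon/2)g(X^*),\,g(X^*)]$ from a geometric grid based on the singleton values of $g$. Run the algorithm for Problem 2 with accuracy $\epsilon/2$. Return the most valuable output of cost at most $A(1+\ln(2/\epsilon))b$. ∎

Theorem 9 has two further consequences.

**Spanning trees.** Taking $g$ to be a matroid rank function gives an $\tilde O(n^{1/3})$-approximation for the cheapest base. For spanning trees in a simple graph with $\nu$ vertices, this is $\tilde O(\nu^{2/3})$. General submodular costs require a factor nearly linear in $\nu$ [21].

**Deep costs.** Lemma 6 can be applied layer by layer. So Theorem 9 extends to monotone deep submodular functions [22] with any fixed number of layers. Each layer costs one factor logarithmic in the size of the description.

## 6 Conclusions

For Problems 2, 3 and 4, the price of removing the low rank assumption depends on how the discounted groups overlap. For disjoint groups, and for nested groups of fixed depth, it is a constant given exactly by the map (1). For arbitrary overlaps it is at most $\tilde O(n^{1/3})$.

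Three questions remain open here. The exponent for arbitrary overlaps lies between the conditional lower bound $1/4$ and our $1/3$. The running time in Theorem 3 is polynomial, but its exponent depends on $d$ and $\epsilon$, and a practical algorithm at the threshold would be useful. Finally, our methods do not cover cuts, paths or perfect matchings as constraints.
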